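# The path length needed to count many clusters in a block Markov chain

Claude

*Autonomous unpublished manuscript*

## Abstract

A Block Markov Chain (BMC) is a Markov chain on $n$ states whose transition matrix is constant on the blocks of a hidden partition. Its number of clusters can be estimated from a path of length $\omega(n)$ when the cluster parameters are fixed and the clusters are distinguishable. We let the number of clusters grow with $n$ and determine the worst-case path length needed to find it exactly.

Consider chains with at most $K$ clusters of at least $\lfloor n/(16K)\rfloor$ states each, where $16\le K\le n/16$. Firstly, suppose that all transition probabilities are of order $1/n$ and that the information quantity of the chain is at least $I$, for sufficiently small $I$. Then the required length is
$$\frac{n\ln K+K\sqrt{n\ln K}}{I}$$
up to constant factors. Secondly, suppose only that the mixing time is bounded, the equilibrium probabilities are of order $1/n$, and the clusters are at least a small $\ell_1$ distance $\Delta$ apart. Then $\Delta^2$ replaces $I$, a third term $K^{4/3}n^{1/3}\Delta^{-4/3}$ appears, and our bounds match up to a factor $(\ln K)^{1/3}$.

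One algorithm attains both upper bounds and also handles clusters as small as a single state. It has no tuning parameters, but it searches over all partitions. For the first class we show that polynomial time suffices at length $O(n\min\{K,\sqrt n\}\ln n/I)$. For polynomials of polylogarithmic degree we prove a lower bound that matches this up to logarithmic factors.

## 1 Introduction

The Stochastic Block Model (SBM) is a random graph whose vertices are divided into groups, with edge probabilities that depend only on the groups. The Block Markov Chain [14] is its counterpart for sequential data. Here the states are divided into clusters, and one observes a single sample path $X_0,\dots,X_T$.

Most clustering algorithms need the number of clusters $K$ as input, and this number need not be small. For example, if the states are the words of a text, then one expects more word classes as the vocabulary grows. Clusters need not be large either. In the DNA example of Cronk [3], one of the five clusters is the single codon TTT.

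### 1.1 Focus of this paper

The thesis [3] asks how $K$ can be estimated and how long the path must be for this. Together with the later paper [18], it gives a sufficient length for a fixed number of clusters, each of linear size. We consider the following questions:

- How does the necessary and sufficient path length depend on the number of clusters, their sizes and their separation?
- Can this length be attained without knowing any of these quantities?
- Can it be attained efficiently?

Theorem 2 gives upper and lower bounds for the first question, under the assumptions of Section 2.1. Theorem 1 attains the upper bounds without such knowledge. Theorems 3 and 4 give evidence that the answer to the third question is no.

### 1.2 Methodology

We test partitions instead of estimating the transition matrix. If a partition is correct, then two states in one of its clusters are interchangeable, so a bet on the difference between them is exactly fair. We reject a partition when an average of such bets wins too much, and return a surviving partition with the fewest clusters.

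A partition with too few clusters contains many disjoint pairs of states that do not belong together. We show that the profit on these pairs exceeds the cost of describing them. This holds even when most pairs of clusters are never seen in a transition.

The lower bounds use three constructions. The first hides all clusters behind random signs. The second hides one small cluster inside a large one. The third masks the difference between two clusters by a few likely transitions.

### 1.3 Related work

#### 1.3.1 Counting clusters in BMCs and SBMs

The estimators in [3, 18] adapt a spectral method of Yun and Proutière [21]. For SBMs, Lei [10] allows $K$ to grow slowly, and Jin, Ke, Luo and Wang [9] prove matching bounds for fixed $K$ in a degree-corrected model. Our bets use sample splitting and Markov's inequality as in universal inference [19], which was applied to network model selection in [20].

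#### 1.3.2 Clustering with many Gaussian clusters

The closest analogue of our first rate is due to Even, Giraud and Verzelen [6, 7]. For Gaussian mixtures in dimension $d$ with known $K$, they find the recovery threshold $\ln K+\sqrt{dK\ln K/n}$ for the squared separation, together with a computational gap. They also treat Gaussian biclustering up to logarithmic factors. An error exponent of the form (3) below appears for mixtures in [8]. In our problem $K$ is the unknown, the data are sparse and dependent, and the lower bounds must rule out counting as well as recovery.

#### 1.3.3 Testing discrete distributions

The three terms in our second rate have the same form as those for testing the equality of two distributions with high confidence [4]. The masking construction adapts the heavy and light elements of [1, 5]. The hidden cluster calculation is of the kind used for submatrix detection [2].

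#### 1.3.4 Low-degree lower bounds

We use the method of Schramm and Wein [15], in the form that Rush, Skerman, Wein and Yang [13] developed for counting planted communities. See [16] for sharp thresholds in those models with a fixed number of communities. Our contribution here is the dependence on a growing number of clusters.

### 1.4 Notation

Let $[k]=\{1,\dots,k\}$. For a square matrix $A$ we write $A^0=[A,A^T]$, we denote its $x$th row by $A^0_x$, and $\|A\|$ is the spectral norm. The letters $c,C$ denote positive constants that depend only on the parameters $\eta,\delta$ introduced below, and they may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Throughout, $\lambda\triangleq T/n$.

## 2 State of the art

### 2.1 Block Markov Chains

Let $V=[n]$, let $\sigma:V\to[K]$ be onto, and put $\mathcal V_a=\sigma^{-1}(a)$ and $\alpha_a=|\mathcal V_a|/n$. Given a stochastic $K\times K$ matrix $p$, the BMC has transition matrix
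$$P_{x,y}=\frac{p_{\sigma(x),\sigma(y)}}{|\mathcal V_{\sigma(y)}|}.$$
All parameters may depend on $n$, and the initial distribution is arbitrary. The equilibrium distributions of $p$ and $P$ are $\pi$ and $\Pi$. Fix a constant $\eta\ge3$.

**Assumption 1.** *The chain is irreducible, its mixing time $t_{\rm mix}(1/4)$ is at most $\eta$, and $1/\eta\le n\Pi_x\le\eta$ for all $x$.*

**Assumption 2.** *We have $1/\eta\le nP_{x,y}\le\eta$ for all $x,y$.*

Assumption 2 holds for some $\eta$ in the setting of [3]. By Doeblin's bound it implies Assumption 1 with $3\eta$ in place of $\eta$. Assumption 1 also allows zeros in $p$ and entries of constant size.

We measure separation in two ways. The first is
$$\Delta(P)\triangleq\min_{\sigma(x)\ne\sigma(y)}\|P^0_x-P^0_y\|_1 .$$
The second is the information quantity $I(\alpha,p)\triangleq\min_{a\ne b}I_{a,b}$ of [14], where
$$I_{a,b}\triangleq\sum_{k=1}^K\frac1{\alpha_a}\Big(\pi_ap_{a,k}\ln\frac{p_{a,k}}{p_{b,k}}+\pi_kp_{k,a}\ln\frac{p_{k,a}\alpha_b}{p_{k,b}\alpha_a}\Big)+\frac{\pi_b}{\alpha_b}-\frac{\pi_a}{\alpha_a}.$$
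For an estimated partition, $\mathcal E$ is the set of misclassified states under the best matching of labels.

### 2.2 Spectral estimators

The algorithm of [3, 18] thresholds the singular values of a trimmed count matrix and then counts dense neighborhoods. For fixed $(K,\alpha,p)$ with $I(\alpha,p)>0$, it finds $K$ with high probability when $T=\omega(n)$. The error bound stated in [3] is $|\mathcal E|/n=O_{\mathbb P}(n/T)$. Neither work gives a lower bound for estimating $K$.

### 2.3 Concentration for Markov chains

We use the following consequence of [12, Theorem 3.4 and Proposition 3.4]. Let $(Y_t)$ be a finite irreducible chain with equilibrium distribution $\mu$ and mixing time at most $3\eta$. Suppose that the law of $Y_1$ is at most $H\mu$. Then for $|g|\le1$ and $x>0$,
$$\mathbb P\Big[\Big|\sum_{t=1}^Lg(Y_t)-L\mu(g)\Big|\ge x\Big]\le2H\exp\Big(-\frac{cx^2}{L\mu(g^2)+x}\Big).\tag{1}$$

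## 3 Partition Testing Algorithm with unknown $K$

Let $L=\lfloor T/3\rfloor\ge1$. The first $L$ transitions are used for training. The $L$ disjoint pairs $Y_t=(X_{L+2t-1},X_{L+2t})$, $t\in[L]$, are used for testing.

### 3.1 The training statistics

Let $\tau:V\to[k]$ be onto, and let $s_\tau$ be the size of its smallest class. Let $\mathcal R_a$ consist of the $s_\tau$ lowest-numbered states of $\tau^{-1}(a)$.

Let $Z_a(l,\mathrm{out})$ count the training transitions from $\mathcal R_a$ to $\tau^{-1}(l)$. Let $Z_a(l,\mathrm{in})$ count those from $\tau^{-1}(l)$ to $\mathcal R_a$. For $e\in[k]\times\{\mathrm{out},\mathrm{in}\}$ define
$$v_{a,b}(e)\triangleq\frac{Z_a(e)-Z_b(e)}{Z_a(e)+Z_b(e)},\qquad \frac00\triangleq0 .$$

We use $2n$ weight vectors $\omega$. For each $j\in[n]$, the two choices are
$$\omega_l=\frac1j\qquad\text{and}\qquad\omega_l=\min\Big\{1,\frac1{ju_l}\Big\},\quad\text{where }u_l=\min\Big\{1,\frac{Ls_\tau|\tau^{-1}(l)|}{n^2}\Big\}.$$

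### 3.2 Challenging a partition

Let $\rho$ be a partition of $V$. A *challenge* to $\rho$ of order $k$ and size $m\ge1$ is a pair of maps $\tau,\tau':V\to[k]$ such that:

1. $\tau$ is onto, and $\tau'=\tau\circ\iota$ for an involution $\iota$ that maps each cluster of $\rho$ to itself;
2. the set $U=\{x:\tau(x)\ne\tau'(x)\}$ has $m$ elements;
3. $\tau$ is constant on $\mathcal C\setminus U$ for every cluster $\mathcal C$ of $\rho$.

A challenge, a weight vector and an integer $i\in\{4,\dots,n+3\}$ define the *bet*
$$f(x,y)\triangleq\frac1i\Big(\omega_{\tau(y)}\,v_{\tau(x),\tau'(x)}(\tau(y),\mathrm{out})+\omega_{\tau(x)}\,v_{\tau(y),\tau'(y)}(\tau(x),\mathrm{in})\Big).\tag{2}$$
Note that $|f|\le1/2$. The *wealth* of the bet is $W\triangleq\prod_{t=1}^L(1+f(Y_t))$.

**Algorithm 1:** Pseudo-code for the Partition Testing Algorithm

```
Data: n and a trajectory X_0, ..., X_T
Result: A number of clusters and a cluster assignment
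for every partition ρ of V do
    for m, k ← 1 to n do
        W(m,k) ← average wealth over all challenges to ρ of size m
                 and order k, all ω and all i (0 if there are none);
    end
    Reject ρ if n^(-2) · Σ_{m,k} W(m,k) ≥ n;
end
return an unrejected partition with the fewest clusters
```

The partition into singletons has no challenges, so an output always exists. We denote its number of clusters by $\hat K$.

**Theorem 1.** *Consider a BMC with $K$ clusters, the smallest of which has $s$ states. Put $\Lambda\triangleq\ln(en/s)$.*

*(a) Without any further assumption, $\mathbb P[\hat K>K]\le1/n$.*

*(b) Let $K\ge2$. Suppose either that Assumption 2 holds and*
$$R=\min\Big\{\lambda I,\ \frac{s\lambda^2I^2}{K}\Big\},\qquad I=I(\alpha,p),\tag{3}$$
*or that Assumption 1 holds and*
$$R=\min\Big\{\lambda\Delta^2,\ \frac{s\lambda^2\Delta^4}{K},\ \frac{s^2\lambda^3\Delta^4}{K^2}\Big\},\qquad\Delta=\Delta(P).\tag{4}$$
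*If $R\ge C\Lambda$, then with probability at least $1-C/n$ we have $\hat K=K$ and $|\mathcal E|\le ne^{-cR}$.*

For fixed parameters, $T=\omega(n)$ is thus replaced by a sufficiently large constant times $n$, and the error decays exponentially in $T/n$. Under Assumption 2 with bounded $K$, a length of order $n\ln n/I$ suffices even if some clusters are single states.

## 4 Main results

### 4.1 The optimal path length

Consider the BMCs on $n$ states that have at most $K$ clusters, each with at least $s$ states. No upper bound is placed on the cluster sizes. We define two classes of such chains:

- $\mathcal B(K,s,I)$ contains those that satisfy Assumption 2 and $I(\alpha,p)\ge I$.
- $\mathcal M(K,s,\Delta)$ contains those that satisfy Assumption 1 and $\Delta(P)\ge\Delta$.

For a class, let $T^*$ be the least $T$ for which some estimator returns the number of clusters with probability at least $3/4$, for every chain in the class and every initial distribution. The estimator may know the class.

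**Theorem 2.** *Fix $\delta\in(0,1/2)$. Let $n$ be sufficiently large, $K\ge16$, $Ks\le n/16$ and $0<I,\Delta\le c$. Assume that*
$$s\le n^{1/2-\delta}\quad\text{or}\quad K\ge(n/s)^\delta.\tag{5}$$
*Put $\Lambda=\ln(en/s)$, $\Psi=\Lambda+\sqrt{K\Lambda/s}$ and $\Phi=(K/(s\Delta^2))^{2/3}$. Then*
$$T^*(\mathcal B(K,s,I))\asymp\frac{n\Psi}{I},$$
$$cn\Big(\frac\Psi{\Delta^2}+\Phi\Big)\le T^*(\mathcal M(K,s,\Delta))\le Cn\Big(\frac\Psi{\Delta^2}+\Lambda^{1/3}\Phi\Big).$$
*The upper bounds are attained by Algorithm 1 and do not need (5).*

For $s=\lfloor n/(16K)\rfloor$, condition (5) holds with $\delta=1/3$, and we obtain the rates in the abstract. Two consequences stand out when the separation is constant.

Firstly, for $K=n^{3/4}$ and bounded transition probabilities, a length of order $n^{5/4}\sqrt{\ln n}$ suffices. The matrix $p$ then has $n^{3/2}$ entries, so the clusters can be counted and recovered when almost all entries of $p$ have never been sampled.

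Secondly, Assumption 2 affects the exponent. Without it, the same $K$ requires length $n^{4/3}$, up to logarithmic factors.

### 4.2 The cost of efficiency

**Theorem 3.** *There is a polynomial-time algorithm, given only $n$, $\eta$ and the path, with the following property. Suppose that Assumption 2 holds, $K\ge2$, every cluster has at least $s$ states, and*
$$T\,I(\alpha,p)\ge Cn\min\{n/s,\sqrt n\}\ln n .$$
*Then it returns the exact partition with probability at least $1-C/n$.*

A statistic has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ of $X_0,\dots,X_T$. This includes all polynomials of degree at most $D/2$ in the transition counts.

**Theorem 4.** *Let $k\to\infty$ with $k^2\le\lfloor n/4\rfloor$, and let $0<\epsilon\le1/2$. There are two priors on BMCs that satisfy Assumption 2, with the following properties.*

*With probability $1-o(1)$, the chains have $4k$ and $4k+2$ clusters respectively, all of size between $n/(8k)$ and $n/k$, and $I(\alpha,p)\ge c\epsilon^2$.*

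*If $x\triangleq(CD)^C\lambda\epsilon^2/k\le1/2$, then every statistic $F$ of degree at most $D$ of a uniformly started path satisfies*
$$(\mathbb E_1F-\mathbb E_0F)^2\le2x\operatorname{Var}_0F,$$
*where the subscripts refer to the two priors.*

Take $s=\lfloor n/(16K)\rfloor$ and $k\asymp\min\{K,\sqrt n\}$. Then statistics of polylogarithmic degree need the length in Theorem 3, up to logarithmic factors, to separate the two priors. For $K=n^\kappa$ with $0<\kappa<1$, that length is polynomially larger than $T^*(\mathcal B)$. This is evidence for a computational gap, and not a lower bound against all efficient algorithms.

## 5 Proof of the optimality of Algorithm 1

We first prove that the training statistics of the true partition give profitable bets. We then compare their profit with the number of challenges, which proves Theorem 1. After this we prove the lower bounds. Except in Theorem 1(a), we may assume that $n$ is large.

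### 5.1 Comparing the separations

Put $\theta_a=\pi_a/\alpha_a\in[1/\eta,\eta]$, and define
$$q_a(l,\mathrm{out})\triangleq\frac{\pi_ap_{a,l}}{\alpha_a},\qquad q_a(l,\mathrm{in})\triangleq\frac{\pi_lp_{l,a}}{\alpha_a}.$$
Each half of $q_a$ sums to $\theta_a$. For $e=(l,\cdot)$ we write $\alpha_e,\omega_e,u_e$ for $\alpha_l,\omega_l,u_l$.

**Lemma 1.** *Let $x\in\mathcal V_a$ and $y\in\mathcal V_b$ with $a\neq b$. Under Assumption 1,*
$$\|P^0_x-P^0_y\|_1\le C\|q_a-q_b\|_1\le C.$$
*Under Assumption 2,*
$$I_{a,b}\asymp n\|P^0_x-P^0_y\|_2^2\le C\sum_e\frac{(q_a(e)-q_b(e))^2}{\alpha_e},$$
*and hence $c\Delta(P)^2\le I(\alpha,p)\le C$.*

*Proof.* Put $w_{a,l}=p_{a,l}/\alpha_l$, so that $q_a(l,\mathrm{out})=\alpha_l\theta_aw_{a,l}$ and $q_a(l,\mathrm{in})=\alpha_l\theta_lw_{l,a}$. Both comparisons with $q_a-q_b$ are immediate for the columns. For the rows they follow from
$$\theta_a(w_{a,l}-w_{b,l})=(\theta_aw_{a,l}-\theta_bw_{b,l})-(\theta_a-\theta_b)w_{b,l},$$
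$$\theta_a-\theta_b=\sum_l\alpha_l(\theta_aw_{a,l}-\theta_bw_{b,l}).$$

Let $\phi(u,v)=u\ln(u/v)-u+v$. Since $\theta_a=\sum_l\pi_lw_{l,a}$, we have
$$I_{a,b}=\sum_l\alpha_l\big(\theta_a\phi(w_{a,l},w_{b,l})+\theta_l\phi(w_{l,a},w_{l,b})\big).$$
On $[1/\eta,\eta]^2$ we have $\phi(u,v)\asymp(u-v)^2$. The bound $c\Delta(P)^2\le I(\alpha,p)$ then follows by Cauchy–Schwarz. □

### 5.2 Bounding the training statistics

**Lemma 2.** *Let $Z,Z'$ be independent Poisson variables with means $\mu,\mu'$. Put $\nu=\mu+\mu'>0$ and $v=(Z-Z')/(Z+Z')$. Then:*

1. *$\mathbb Ev=(\mu-\mu')(1-e^{-\nu})/\nu$, and $(1-e^{-\nu})/\nu\asymp1/(1+\nu)$;*
2. *$v-\mathbb Ev$ is sub-Gaussian with variance proxy $C/(1+\nu)$;*
3. *$\mathbb E\exp(c\nu(v-\mathbb Ev)^2)\le\exp(C\min\{1,\nu^2\})$.*

*Proof.* Given $Z+Z'=j\ge1$, the variable $v$ is an average of $j$ independent signs with mean $(\mu-\mu')/\nu$. This proves the first claim. Splitting on whether $Z+Z'\ge\nu/2$, Hoeffding's inequality gives for $0\le t\le2$
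$$\mathbb P\big[|v-(\mu-\mu')/\nu|\ge t\big]\le2e^{-\nu t^2/4}+e^{-\nu/8}\le3e^{-\nu t^2/32}.$$
Together with $|v|\le1$, this proves the second claim, and also the third if $\nu\ge1$. If $\nu<1$, use $e^x\le1+2x$ on $[0,1]$ and $\operatorname{Var}v\le\mathbb P[Z+Z'>0]\le\nu$. □

We now take $\tau=\sigma$ and put $M=Ls/n\asymp s\lambda$. In equilibrium, $\mathbb EZ_a(e)=Mq_a(e)$. For a pair $a\ne b$ define
$$d_e=M(q_a(e)-q_b(e)),\qquad\nu_e=M(q_a(e)+q_b(e)),$$
$$g_e=\frac{d_e^2}{1+\nu_e},\qquad h_e=\min\{1,\nu_e^2\},\qquad G_{a,b}=\sum_e\omega_eg_e .$$
One can think of $g_e$ as the signal and of $h_e$ as the noise in coordinate $e$. Note that $\sum_e\nu_e\le4\eta M$.

**Lemma 3.** *Fix weights $\omega_e\in[0,1]$. Suppose that for all $a\ne b$,*
$$G_{a,b}\ge C_1\ln n\quad\text{and}\quad\sum_e\omega_e^2h_e\le G_{a,b},\tag{6}$$
*where $C_1$ is a sufficiently large constant. Then with probability at least $1-C/n$, for all $a\ne b$,*
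$$\sum_e\omega_ed_ev_{a,b}(e)\ge cG_{a,b},\qquad\sum_e\omega_e^2\nu_ev_{a,b}(e)^2\le CG_{a,b}.\tag{7}$$

*Proof.* We treat the two types of coordinates separately. For the out-coordinates consider the disjoint sets $\mathcal R_a$, and for the in-coordinates consider the sets $\mathcal V_l$. Each such set $S$ has at least $s$ states, all with the same row of $P$. We can therefore generate the destinations of successive departures from $S$ from an i.i.d. list, with independent lists for different sets. Attach the entries of each list to the points of an independent Poisson process of rate one.

Let $\zeta=C\sqrt{\ln n/M}$. Since $G_{a,b}\le4\eta M$, we have $\zeta\le1/2$ once $C_1$ is large. By (1) with $H=\eta n$, the number of training departures from $S$ lies within a factor $1\pm\zeta/2$ of $L\Pi(S)$, except with probability $n^{-3}$. By Poisson tail bounds it then lies between the numbers of points up to times $(1-\zeta)L\Pi(S)$ and $(1+\zeta)L\Pi(S)$, except with a further probability $n^{-3}$.

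On these events,
$$Z^-_a(e)\le Z_a(e)\le Z^+_a(e),$$
where $Z_a^\pm(e)$ is Poisson with mean $(1\pm\zeta)Mq_a(e)$. Within one type of coordinate, the pairs $(Z^-_a(e),Z^+_a(e))$ are independent over $(a,e)$.

Let $v_e^\pm$ be the statistic formed from $Z_a^\pm(e)$ and $Z_b^\mp(e)$. By monotonicity, $v_e^-\le v_{a,b}(e)\le v_e^+$. The two Poisson means behind $v_e^\pm$ have difference $d_e\pm\zeta\nu_e$ and sum in $[\nu_e/2,2\nu_e]$.

For the first sum, let $v_e^*=v_e^-$ if $d_e\ge0$, and $v_e^*=v_e^+$ otherwise. Then $d_ev_{a,b}(e)\ge d_ev_e^*$. Since $d_e^2-\zeta\nu_e|d_e|\ge(d_e^2-\zeta^2\nu_e^2)/2$, Lemma 2 gives
$$d_e\mathbb Ev_e^*\ge cg_e-C\zeta^2\nu_e .$$
Over either type of coordinate, the centered sum of the $\omega_ed_ev_e^*$ is sub-Gaussian with variance proxy $CG_{a,b}$. Also, $\zeta^2\sum_e\nu_e\le C\ln n$. Hence, except with probability $n^{-3}$,
$$\sum_e\omega_ed_ev_e^*\ge cG_{a,b}-C\ln n-C\sqrt{G_{a,b}\ln n}\ge cG_{a,b}/2 .$$

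For the second sum, use $v_{a,b}(e)^2\le(v_e^-)^2+(v_e^+)^2$. The means satisfy $\nu_e(\mathbb Ev_e^\pm)^2\le C(g_e+\zeta^2\nu_e)$. For the fluctuations, Lemma 2 and Jensen's inequality give
$$\mathbb E\exp\big(c\omega_e^2\nu_e(v_e^\pm-\mathbb Ev_e^\pm)^2\big)\le\exp(C\omega_e^2h_e).$$
Apply Chernoff's bound to each sign and each type of coordinate. Except with probability $n^{-3}$, the second sum is at most $C(G_{a,b}+\sum_e\omega_e^2h_e+\ln n)$, which is at most $CG_{a,b}$ by (6). A union bound over $a,b$ finishes the proof. □

### 5.3 Choosing the weights

**Lemma 4.** *In both cases of Theorem 1(b), one of the $2n$ weight vectors satisfies (6) and $G_{a,b}\ge csR$ for all $a\ne b$.*

*Proof.* Since $s\Lambda\ge\ln n$, the first part of (6) follows from $G_{a,b}\ge csR$ and $R\ge C\Lambda$.

*Case 1: Assumption 1.* By Cauchy–Schwarz and Lemma 1,
$$\sum_eg_e\ge\frac{(\sum_e|d_e|)^2}{2K+4\eta M}\ge g\triangleq\frac{cM^2\Delta^2}{K+M},\qquad\sum_eh_e\le h\triangleq C\min\{K,M\}.$$
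Take $\omega_e=1/j$ with $j=\lceil h/g\rceil$. Then $\sum_e\omega_e^2h_e\le h/j^2\le g/j\le G_{a,b}$. Moreover,
$$\frac gj\ge\frac12\min\Big\{g,\frac{g^2}h\Big\}\ge c\min\Big\{M\Delta^2,\frac{M^2\Delta^4}K,\frac{M^3\Delta^4}{K^2}\Big\}\ge csR .$$
In particular $g^2\ge h$, so $j\le1+\sqrt h\le n$.

*Case 2: Assumption 2.* Now $\nu_e\asymp M\alpha_e$ and $u_e=\min\{1,M\alpha_e\}$. Put $y_e=d_e^2/(M\alpha_e)$. Then
$$g_e\asymp u_ey_e,\qquad h_e\le Cu_e^2,\qquad y_e\le CM\alpha_e,\qquad\sum_ey_e\ge cMI,$$
where the last bound is Lemma 1. Take the second kind of weights, with $j=\lceil C_2K/(MI)\rceil$.

The coordinates with $u_e<1/j$ contribute at most $CK/j$ to $\sum_ey_e$. This is at most half of that sum if $C_2$ is large. On the other coordinates $\omega_eu_e=1/j$. Hence
$$G_{a,b}\ge\frac{cMI}j,\qquad\sum_e\omega_e^2h_e\le\frac{CK}{j^2}\le\frac{CMI}{C_2j}\le G_{a,b},$$
again for large $C_2$. Finally, $MI/j\ge c\min\{MI,M^2I^2/K\}\ge csR$. As $M^2I^2\ge K$, we also have $j\le1+C_2\sqrt K\le n$. □

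### 5.4 Counting the challenges

**Lemma 5.** *Let $\rho$ be a partition with at most $K$ clusters that is not the true partition. Then it has a challenge $(\sigma,\sigma\circ\iota)$ of some size $m$, where $\iota$ swaps $m/2$ disjoint pairs, each consisting of states from different true clusters. If $m<s$, then $\rho$ has exactly $K$ clusters and misclassifies at most $m$ states.*

*Up to relabeling of $[K]$, there are at most $(enK^4/m)^m$ challenges to $\rho$ of size $m$ and order $K$.*

*Proof.* Choose a maximal family of disjoint pairs of states that share a cluster of $\rho$ but not of $\sigma$. Let $\iota$ swap these pairs, and let $U$ be their union. By maximality, $\sigma$ is constant on each set $\mathcal C\setminus U$.

If $|U|<s$, then every true cluster has a state outside $U$. There are at most $K$ sets $\mathcal C\setminus U$, so they must be exactly the $K$ sets $\mathcal V_a\setminus U$. This proves the claim about $m<s$, and it also shows that $U\ne\varnothing$.

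To specify an arbitrary challenge, first choose $U$, in at most $(en/m)^m$ ways. Since $\tau$ is onto, it takes at least $K-m$ values outside $U$. Its partition of $V\setminus U$ therefore arises from the sets $\mathcal C\setminus U$ by at most $m$ merges, which gives at most $K^{2m}$ choices. Label the resulting classes in order of their smallest elements. There remain at most $K^{2m}$ choices for $\tau$ and $\tau'$ on $U$. □

### 5.5 Proving that $\hat K=K$ with high probability

*Proof of Theorem 1(a).* Consider any challenge to the true partition. The first term in (2) changes sign under $x\mapsto\iota(x)$, and the second under $y\mapsto\iota(y)$. Hence $f$ sums to zero on every block $\mathcal V_a\times\mathcal V_b$.

Condition on $X_0,\dots,X_L$ and on the whole sequence $\sigma(X_t)$. The states $X_t$ with $t>L$ are then independent and uniform within their clusters, so $\mathbb EW=1$. By Markov's inequality, the true partition is rejected with probability at most $1/n$. □

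*Proof of Theorem 1(b).* Use the weights of Lemma 4, and condition on training data that satisfy (7). Fix a map $\sigma\circ\iota$ of size $m$ as in Lemma 5. Put
$$\Gamma=\frac1s\sum_{\{x,\iota(x)\}}G_{\sigma(x),\sigma(\iota(x))}\ge cmR,$$
where the sum runs over the swapped pairs.

The pairs $Y_t$ form a Markov chain with equilibrium distribution $\mu(x,y)=\Pi_xP_{x,y}$. Its mixing time is at most that of $P$, and its initial law is at most $\eta n\mu$. Observe that
$$\mu(\{x\}\times\mathcal V_l)=\frac{q_{\sigma(x)}(l,\mathrm{out})}n,\qquad\mu(\mathcal V_l\times\{x\})=\frac{q_{\sigma(x)}(l,\mathrm{in})}n .$$
Since $v_{b,a}=-v_{a,b}$ and $L/(nM)=1/s$, the bounds (7) give
$$L\mu(f)\ge c\Gamma/i,\qquad L\mu(f^2)\le C\Gamma/i^2 .$$
Choose $i$ to be a large constant, so that $L\mu(f-f^2)\ge c\Gamma$. We have $\ln(1+f)\ge f-f^2$. Applying (1) to $f-f^2$ yields a constant $c_1>0$ such that
$$\mathbb P[\ln W<c_1mR]\le Cne^{-c_1mR}.\tag{8}$$

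Let $c_2=c_1/20$ and $m_0=ne^{-c_2R}$. We may assume that $c_2R\ge\Lambda\ge1+\ln K$, and then $m_0<s$. For every integer $m\ge m_0$,
$$\ln\frac{enK^4}m\le6c_2R,\qquad\ln n=\ln\frac nm+\ln m\le c_2mR.\tag{9}$$

The bet depends on $\rho$ only through the map $\sigma\circ\iota$, and there are at most $(enK/m)^m$ such maps of size $m$. By (8) and (9), with probability at least $1-C/n$, all of them with $m\ge m_0$ satisfy $\ln W\ge20c_2mR$.

Wealth is invariant under relabeling, and every challenge of order $K$ has exactly $K!$ relabelings. Consider a partition whose challenge from Lemma 5 has size $m\ge m_0$. Its test statistic is at least
$$\frac{e^{20c_2mR}}{2n^4(enK^4/m)^m}\ge n,$$
so it is rejected.

By part (a), the output has at most $K$ clusters, except with probability $1/n$. It is therefore either the true partition or has $m<m_0<s$. Lemma 5 finishes the proof. □

Solving $R\ge C\Lambda$ for $\lambda$ gives the upper bounds in Theorem 2. The condition only becomes weaker for a chain with fewer, larger or better separated clusters.

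### 5.6 A family of chains for the lower bounds

To show that a length $T$ is insufficient, we construct two priors. Each gives mass at least $0.95$ to chains in the class with a prescribed number of clusters, and the two numbers differ. It is enough that the two laws of the path are within $0.4$ in total variation, because a successful estimator would force a distance of at least $2\cdot0.75\cdot0.95-1>0.4$. We take $X_0$ uniform, and use that total variation is at most $\frac12\sqrt{\chi^2}$.

Write $V=A\cup(B\times\{\pm1\})$, with $n_B=|B|\in[n/8,n/4]$ and $n_A=|A|=n-2n_B$. For $S\in[-\frac12,\frac12]^{A\times B}$, let
$$P_{u,(v,z)}=\frac{1+zS_{u,v}}n\quad(u\in A,\ v\in B),\qquad P_{x,y}=\frac1n\quad\text{otherwise}.\tag{10}$$
This chain satisfies both assumptions.

If the signs $z$ are erased, the path is an i.i.d. sequence whose law does not depend on $S$. Given that sequence, the signs are independent. A sign has mean $S_{u,v}$ after a step from $u\in A$ to $(v,\cdot)$, and mean zero otherwise. We call the former steps *informative*. No two of them share a time index. Thus the path can be simulated from $T$ independent triples $(u,v,z)$, with $(u,v)$ uniform on $A\times B$ and $\mathbb E[z\mid u,v]=S_{u,v}$.

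In Sections 5.7–5.9, $k$ is a power of two that divides $n_B$, and $b:B\to[k]$ is a fixed map with equal classes. We let $H$ be the $k\times k$ Sylvester–Hadamard matrix. Its rows are orthogonal and form a group under entrywise multiplication.

Each construction has a parameter $\epsilon\le1/4$ and satisfies $\Delta(P)\ge c\epsilon$. For chains of the form (10), Lemma 1 then gives $I(\alpha,p)\ge c\epsilon^2$. We therefore take $\epsilon=C\sqrt I$ for the class $\mathcal B$, and $\epsilon=C\Delta$ for the class $\mathcal M$.

### 5.7 Hiding all clusters

**Lemma 6.** *A length with $\lambda\epsilon^2\le c\ln K$ is insufficient.*

*Proof.* Let $k_0$ be the largest power of two not exceeding $\min\{K/8,n^{1/4}\}$, and take $n_B$ divisible by $2k_0$. The two priors correspond to $k=k_0$ and $k=2k_0$. Let
$$S_{u,v}=\epsilon\,s_ut_vH_{a(u),b(v)},$$
where the signs $s_u,t_v$ and the labels $a(u)\in[k]$ are independent and uniform.

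There are $4k$ clusters, indexed by $(a(u),s_u)$ and by $(b(v),zt_v)$. With probability $1-o(1)$ they all have at least $n/(8k)\ge s$ states. Orthogonality of the rows and columns of $H$ then gives $\Delta(P)\ge c\epsilon$.

Give the observer a Poisson$(20T)$ number of triples, which is at least $T$ with probability above $0.99$. Given $S$, the data at different pairs $(u,v)$ are now independent. Let $\mathbb Q_\pm$ be their law at one pair when $S_{u,v}=\pm\epsilon$. We compare both priors with the product over all pairs of $\mathbb Q=(\mathbb Q_++\mathbb Q_-)/2$, which does not depend on $k$.

Write $d\mathbb Q_\pm/d\mathbb Q=1\pm\varphi$ and $\beta=\mathbb E_{\mathbb Q}\varphi^2$. By the formula for the Hellinger distance between Poisson laws,
$$\beta\le\sum\big(\sqrt{\mathbb Q_+}-\sqrt{\mathbb Q_-}\big)^2\le\frac{40T\epsilon^2}{n_An_B}.$$
Put $\vartheta=\operatorname{artanh}\beta$ and $\ell=n_B\vartheta$. By hypothesis $\ell\le c_3\ln(2k)$, where $c_3$ is as small as we wish.

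The entrywise product of two independent copies of $S/\epsilon$ has the law of $S/\epsilon$. Also, $1+\beta x=e^{\vartheta x}/\cosh\vartheta$ for $x=\pm1$. Averaging first over the rows, and writing $y_a=\sum_vH_{a,b(v)}t_v$, we obtain
$$1+\chi^2=\mathbb E\prod_{u,v}\Big(1+\frac{\beta S_{u,v}}\epsilon\Big)=(\cosh\vartheta)^{-n_An_B}\,\mathbb E\Big(\frac1k\sum_a\cosh(\vartheta y_a)\Big)^{n_A}.$$
Let $\Xi=\sum_ay_a^2/(kn_B)$ and $r=n_An_B\vartheta^2/2\le3\ell^2$. Using $\cosh x\le1+\frac12x^2\cosh x$, we find
$$1+\chi^2\le e^{-r+o(1)}\,\mathbb E\exp\big(r\,\Xi\max_a\cosh(\vartheta y_a)\big).\tag{11}$$

Orthogonality gives $\mathbb E\exp(\langle w,y\rangle/\sqrt{n_B})\le\exp(\|w\|_2^2/2)$ for every $w$. Averaging over a Gaussian $w$ yields
$$\mathbb Ee^{t\Xi}\le(1-2t/k)^{-k/2}\le e^{t+2t^2/k}\qquad(0\le t\le k/4).$$
For small $c_3$ we have $re^\ell\le k/8$. We distinguish two events in (11).

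- On $\{\Xi\le n^{1/4}\}$ we have $\vartheta^2y_a^2\le C\ell^2n^{-1/2}$, so the coefficient of $\Xi$ is at most $r+o(1)$. This event contributes at most $\exp(2r^2/k+o(1))$.
- On the complement the coefficient is at most $re^\ell\le k/8$. This event contributes at most $e^{-kn^{1/4}/8+o(1)}\,\mathbb Ee^{k\Xi/4}=o(1)$.

Since $r^2/k\le Cc_3^4$, we can make $\chi^2\le0.01$ for both priors. The triangle inequality finishes the proof. □

### 5.8 Hiding one cluster

Let $k$ be the largest power of two with $3k+3\le K$, so that $k\ge K/8$. Split $A=A_0\cup A_1$ with $|A_0|=n_B$ and $|A_1|\ge n/4$. Divide $A_0$ into $k$ equal classes $a(u)$. Set $S_{u,v}=\frac12H_{a(u),b(v)}$ for $u\in A_0$, and $S_{u,v}=0$ for $u\in A_1$.

We call this the *reference chain*. It has $3k+1$ clusters, each with at least $n/(8k)\ge s$ states, and $\Delta(P)\ge c$.

**Lemma 7.** *A length is insufficient in each of the following cases:*

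1. *$s\le n^{1/2-\delta}$ and $\lambda\epsilon^2\le c\ln n$;*
2. *$K\ge s\Lambda$ and $\lambda\epsilon^2\le c\sqrt{K\Lambda/s}$.*

*Proof.* The first prior is the reference chain. For the second, choose a uniform $s$-subset $U\subset A_1$ and a uniform $\xi\in\{\pm1\}^k$, and set $S_{u,v}=\epsilon\xi_{b(v)}$ for $u\in U$. This adds one cluster and gives $\Delta(P)\ge c\epsilon$.

Let $(U',\xi')$ be an independent copy, $J=|U\cap U'|$ and $\ell=T\epsilon^2/n_A\le2\lambda\epsilon^2$. For $T$ triples,
$$1+\chi^2=\mathbb E\Big(1+\frac{\epsilon^2J\langle\xi,\xi'\rangle}{n_Ak}\Big)^T\le\mathbb E\cosh^k(\ell J/k)\le\mathbb E\exp\big(J\min\{\ell,\ell^2J/k\}\big).$$
Moreover, $\mathbb P[J\ge j]\le\binom sj(4s/n)^j\le(11s^2/(jn))^j$. Hence
$$\chi^2\le\sum_{j=1}^sx_j^{\,j},\qquad x_j=\frac{11s^2}{jn}\exp\big(\min\{\ell,\ell^2j/k\}\big),$$
and it suffices to show that $\max_jx_j=o(1)$.

*Case 1.* We may assume $\ell\le\delta\ln n$. Then $x_j\le11n^{-\delta}$.

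*Case 2.* Here $s^2\le n/\Lambda$ and $\Lambda\ge\frac12\ln n$, and we may assume $\ell^2\le k\Lambda/(2s)$. Thus
$$x_j\le\frac{11s^2}{jn}e^{\Lambda j/(2s)}.$$
This bound is log-convex in $j$, so we check the endpoints. At $j=s$ it equals $11\sqrt{es/n}$. At $j=1$ it is at most $11\sqrt e/\Lambda$ if $s\ge\Lambda$, and at most $11\Lambda^2\sqrt{e/n}$ otherwise. All three quantities tend to zero. □

Under (5), Lemma 6 and the first case of Lemma 7 show that $\lambda\epsilon^2\ge c\Lambda$ is necessary. If $K<s\Lambda$, then $\Psi\le2\Lambda$. Otherwise the second case applies. Hence $\lambda\epsilon^2\ge c\Psi$ is necessary in both classes.

### 5.9 Masking a split

It remains to obtain the term $\Phi$ for the class $\mathcal M$. Put $N=c_4(K^2s/\epsilon^4)^{1/3}$ with $c_4$ small, so that $N/s\asymp\Phi$.

If $N<40$, then $\Phi\le C$. If $N>k$, then $K\epsilon^4/s\le C$, and so $\Phi\le C\epsilon^{-2}\sqrt{K/s}$. In both cases the previous bound already gives the claim.

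**Lemma 8.** *If $40\le N\le k$, then a length with $\lambda\le cN/s$ is insufficient for $\mathcal M$.*

*Proof.* Start from the reference chain and fix a set $U\subset A_1$ of $16s$ states. Put $x=N/k\le1$. Independently for each $l\in[k]$, call $l$ *heavy* with probability $x/100$, and *light* otherwise. Let $w_l=x+1$ if $l$ is heavy, and $w_l=x$ if it is light.

We replace the rows of the states $u\in U$. With probability $1/2$ the chain jumps to a uniform state. Otherwise it picks $l$ with probability proportional to $w_l$ and jumps to $(v,z)$, where $v$ is uniform in $b^{-1}(l)$.

Under the first prior, $z$ is uniform. Under the second prior, $z$ is uniform for heavy $l$ and has mean $\epsilon s_u\xi_l$ for light $l$. Here the $s_u$ and $\xi_l$ are independent uniform signs. The second prior thus splits the cluster $U$ in two.

*Membership of the class.* All entries of $P$ are at least $1/(2n)$, so the mixing time is at most $2$ and $\Pi_y\ge1/(2n)$. Since $\Pi(U)\le16s/n$, we also have
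$$\Pi_y\le\frac3{2n}+\frac{16s}n\cdot\frac k{2n_B}\le\frac3n .$$
By the inequalities of Markov and Hoeffding, with probability at least $0.97$ there are at most $N/2$ heavy labels and each sign occurs at least $s$ times in $U$.

On this event the light labels carry at least a third of the total weight. The two parts of $U$ are therefore at $\ell_1$ distance at least $\epsilon/3$. The rows of $U$ differ from all other rows by at least $1/4$, through the mass they put on $A$. All remaining separations are witnessed by unchanged rows. The two priors thus give $3k+2$ and $3k+3$ clusters.

*Reduction to Poisson samples.* For each $l$, give the observer a Poisson$(w_l)$ number of independent pairs $(u,z)$, with $u$ uniform in $U$ and $z$ as above. Whenever the chain is in $U$, its position there is uniform given the past. One sample per visit to $U$ therefore suffices to simulate the path.

There are at least $N/2$ samples with probability above $0.99$. The expected number of visits is at most $32s\lambda$. For small $c$, the simulation fails with probability at most $0.02$.

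*The second moment.* Under either prior, a label receives $j$ samples with probability
$$\psi_j\ge\frac{xe^{-2}}{100\,j!}.$$
Given this count, the label is light with probability $\gamma_j\le x^j/(j!\psi_j)$. Given the signs $(s_u)$, the data for different labels are independent, and the likelihood ratio for one label is
$$1+\gamma_j\Big(\mathbb E_\xi\prod_{i=1}^j(1+\epsilon\xi s_{u_i}z_i)-1\Big).$$

Take two sign vectors with overlap $\varrho=|U|^{-1}\sum_us_us_u'$. Under the first prior, the product of their likelihood ratios for one label has mean
$$1+\sum_{j\ge2}\psi_j\gamma_j^2\Big(\frac{(1+\epsilon^2\varrho)^j+(1-\epsilon^2\varrho)^j}2-1\Big)\le1+C\epsilon^4\varrho^2\sum_{j\ge2}\frac{2^jx^{2j-1}}{j!}\le1+Cx^3\epsilon^4\varrho^2 .$$
The overlap is an average of $16s$ independent signs, and $kx^3\epsilon^4\le64c_4^3s$. Therefore
$$1+\chi^2\le\mathbb E\exp(Ckx^3\epsilon^4\varrho^2)\le(1-Cc_4^3)^{-1/2},$$
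which is at most $1.01$ for small $c_4$. □

This concludes the proof of Theorem 2.

## 6 Proof of the computational results

### 6.1 Proving Theorem 3

We combine pairwise comparisons with a spectral projection learned on separate data, as in McSherry [11].

The hypothesis and Lemma 1 give $\lambda\ge C\ln n$. By (1), every state is left at least $\lambda/(2\eta)$ times, with probability at least $1-1/n$. Let
$$d=\lfloor\lambda/(4\eta)\rfloor,\qquad J=\lceil24\ln n\rceil,\qquad d'=\lfloor d/(2J)\rfloor .$$
Use the first $d$ destinations from each state to form an empirical transition matrix $\hat P$. Use $2J$ further batches of $d'$ destinations to form $\hat P^{(1)},\dots,\hat P^{(2J)}$. By the list representation of Lemma 3, we may analyze these as independent matrices with independent multinomial rows.

*The projection.* The matrix $\hat P-P$ is a sum of independent centered matrices of norm at most $2/d$, with variance parameter at most $\eta/d$. For summands of norm at most $b$ and variance parameter $w$, the matrix Bernstein inequality [17, Theorem 1.6] bounds the probability of norm at least $t$ by $2n\exp(-t^2/(2w+2bt/3))$. Hence
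$$\|\hat P^0-P^0\|\le t_0\triangleq C\sqrt{\ln n/d}$$
with probability at least $1-1/n$.

Let $Q_1$ project onto the right singular vectors of $\hat P^0$ with singular values above $t_0$. Then $\operatorname{rank}Q_1\le K$ and $\|P^0(\mathrm{Id}-Q_1)\|\le2t_0$. Every row of $P^0$ is repeated at least $s$ times, so
$$\|P^0_x(\mathrm{Id}-Q_1)\|_2\le2t_0/\sqrt s\quad\text{for all }x.\tag{12}$$

*The comparisons.* For $Q\in\{Q_1,\mathrm{Id}\}$ and states $x,y$, let $D_j=((\hat P^{(j)})^0_x-(\hat P^{(j)})^0_y)Q$. Before projection, this difference has covariance at most $\kappa\,\mathrm{Id}$, where $\kappa=16\eta/(nd')$. Thus $\langle D_{2j-1},D_{2j}\rangle$ has mean
$$h=\|(P^0_x-P^0_y)Q\|_2^2$$
and variance at most $2\kappa h+\kappa^2\operatorname{rank}Q$.

Declare $x$ and $y$ different if, for either $Q$, the median of these $J$ inner products exceeds $4\kappa\sqrt{\operatorname{rank}Q}$. By the inequalities of Chebyshev and Hoeffding, a comparison is correct with probability at least $1-n^{-3}$ if $h=0$ or $h>64\kappa\sqrt{\operatorname{rank}Q}$.

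States in the same cluster have $h=0$ for both choices of $Q$. For states in different clusters, Lemma 1 gives $\|P_x^0-P_y^0\|_2^2\ge cI/n$, where $I=I(\alpha,p)$. If $\lambda I\ge C\sqrt n\ln n$, then $Q=\mathrm{Id}$ separates them. If $\lambda I\ge C(n/s)\ln n$, then (12) gives $h\ge cI/(2n)$ for $Q_1$, which suffices because $\operatorname{rank}Q_1\le n/s$. A union bound over all pairs finishes the proof. □

### 6.2 Proving Theorem 4

Use (10) with $n_B=\lfloor n/4\rfloor$ and
$$S_{u,v}=\epsilon\,s_ut_vG_{a(u),b(v)},$$
where $G$ is a $(k+1)\times k$ matrix of uniform signs. The signs $s_u,t_v$ and the labels $b(v)\in[k]$ are uniform. Under prior $i\in\{0,1\}$, the labels $a(u)$ are uniform on $[k+i]$. All of these variables are independent.

By Hoeffding's inequality, with high probability any two signed rows of $G$ differ in at least $k/4$ places, and so do any two signed columns within the first $k$ rows. Chernoff's bound gives the cluster sizes. Lemma 1 then gives $I(\alpha,p)\ge c\epsilon^2$.

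*Reduction to moments.* This step follows [13, 15]. Let $\mathcal G$ consist of $G$ and the whole path except for the informative signs. Its law is the same under both priors, and it is independent of the hidden labels and signs.

For a set $\gamma$ of informative steps, put
$$M_i(\gamma)=\mathbb E_i\Big[\prod_{t\in\gamma}S_{u_t,v_t}/\epsilon\ \Big|\ \mathcal G\Big].$$
Define $r$ by $M_1=r*M_0$, where $(f*g)(\gamma)=\sum_{\gamma'\subseteq\gamma}f(\gamma')g(\gamma\setminus\gamma')$.

Given $\mathcal G$, the statistic $F$ is a multilinear polynomial of degree at most $D$ in the informative signs. Let $F_\gamma$ be its partial derivative with respect to the signs in $\gamma$, evaluated at their means $(S_{u_t,v_t})_t$. Expanding in monomials gives
$$\mathbb E_1F-\mathbb E_0F=\mathbb E_0\sum_{\gamma\ne\varnothing}\epsilon^{|\gamma|}r(\gamma)F_\gamma,\qquad\operatorname{Var}(F\mid\mathcal G,S)=\sum_{\gamma\ne\varnothing}(1-\epsilon^2)^{|\gamma|}F_\gamma^2 .$$
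By Cauchy–Schwarz,
$$(\mathbb E_1F-\mathbb E_0F)^2\le\operatorname{Var}_0F\cdot\mathbb E\sum_{1\le|\gamma|\le D}(2\epsilon^2)^{|\gamma|}r(\gamma)^2 .\tag{13}$$

*Bounding the moments.* View $\gamma$ as a bipartite multigraph with $j\le D$ edges, $v$ vertices and $\kappa$ components. Let $\|\cdot\|_q$ be the $L^q$ norm over $G$, for an even $q\le2D$. We claim that
$$\|M_0(\gamma)\|_q\le(CD)^{Cj}k^{j/2+\kappa-v},\qquad\|(M_1-M_0)(\gamma)\|_q\le(CD)^{Cj}k^{j/2+\kappa-v-1}.\tag{14}$$

For the first bound, expand the $q$th moment over the labelings of $q$ disjoint copies of $\gamma$. Each labeling has probability at most $k^{-qv}$. It contributes only if it uses every entry of $G$ an even number of times. Its image then has at most $qj/2$ edges and $q\kappa$ components, and so at most $qj/2+q\kappa$ vertices. There are at most $(qv)^{qv}k^{qj/2+q\kappa}$ such labelings, and $v\le2j$.

For the second bound, note that the labelings which avoid the label $k+1$ contribute $(k/(k+1))^{v_A}M_0(\gamma)$ to $M_1(\gamma)$, where $v_A$ is the number of vertices in $A$. This differs from $M_0(\gamma)$ by at most $(v/k)|M_0(\gamma)|$. In the $q$th moment of the remainder, every copy meets the label $k+1$. The image then has at most $q(\kappa-1)+1$ components, and one of its vertices has a prescribed label. The same count gains a factor $k^{-q}$, which proves (14).

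*Bounding $r$.* Because of the random signs, $M_0$ and $M_1$ vanish unless all degrees are even. They are also multiplicative over components. Convolution and inversion preserve both properties, so $r$ has them too. In particular, $r(\gamma)\ne0$ implies $v\le j$.

For $\gamma\ne\varnothing$, inverting the convolution gives
$$r(\gamma)=\sum(-1)^h(M_1-M_0)(\gamma_0)\,M_0(\gamma_1)\cdots M_0(\gamma_h).$$
The sum runs over the at most $j^j$ ordered partitions of $\gamma$ into nonempty sets. If $\gamma$ is connected, then spanning forests of the parts together connect it, so $\sum_i(v(\gamma_i)-\kappa(\gamma_i))\ge v-1$.

Apply this expansion to each component of a general $\gamma$. Then (14) and Hölder's inequality with $q=2j$ give
$$\|r(\gamma)\|_2\le(CD)^{Cj}k^{j/2-v}.$$

*Summing.* Given the informative times, there are at most $T^j$ sets of $j$ steps. Each spans $v$ vertices with probability at most $j^{2j}n_B^{v-2j}$. The last factor in (13) is therefore at most
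$$\sum_{j=1}^D\sum_{v\le j}(CD)^{Cj}\Big(\frac{T\epsilon^2}{n_Bk}\Big)^j\Big(\frac{k^2}{n_B}\Big)^{j-v}\le\sum_{j\ge1}x^j\le2x .\qquad\square$$

## 7 Conclusion

For BMCs with transition probabilities of order $1/n$, we determined the worst-case path length for counting the clusters up to constants, throughout the range of Theorem 2. When no cluster is much smaller than $n/K$, this length grows only logarithmically in $K$ until $K$ is about $\sqrt n$, and almost linearly afterwards. Under the weaker mixing assumption, likely transitions can mask unlikely ones, and this raises the exponent. The same algorithm covers both cases, and it overestimates $K$ with probability at most $1/n$ for every BMC.

Three questions remain open. Our bounds for the class $\mathcal M$ differ by a factor $\Lambda^{1/3}$. Condition (5) excludes chains with few clusters whose smallest cluster has between $n^{1/2-o(1)}$ and $o(n)$ states, and there the upper bounds may not be tight. Lastly, the computational gap is proved only for low-degree statistics.
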